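\documentclass[reqno]{amsart}
\usepackage{amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\eps}{\varepsilon}
\newcommand{\cQ}{\mathcal Q}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\spn}{span}

\begin{document}
\title[Branching CQ method]{Strong convergence and optimal complexity of a branching CQ method for nonconvex fixed point sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The generalized CQ theorem of He and Shi requires a convex fixed point set. We remove this requirement by letting the method branch. Whenever $I-T$ is demiclosed at zero and $T$ has a fixed point, the iterates approach in norm the set of fixed points nearest to the initial point. For a generic initial point they converge strongly, and no deterministic method can guarantee convergence to a nearest fixed point for all initial points. For Lipschitz mappings that are pseudo-contractive up to a compact operator $K$ the method is explicit. For every $K\ne0$ in infinite dimensions, it uses the optimal number of evaluations of $T$ among deterministic methods, up to a constant factor in the accuracy. If $K$ has rank $m\geq1$, the optimal number for residual $\eps$ is $\Theta(\eps^{-m-2})$.
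\end{abstract}

\maketitle

\section{Introduction}

Throughout, $H$ is a real Hilbert space, $C\subset H$ is nonempty, closed and convex, and $F(T)$ is the fixed point set of a mapping $T:C\to H$. We call $I-T$ \emph{demiclosed at zero} if $z_n\rightharpoonup z$ and $z_n-Tz_n\to0$ imply $z\in F(T)$. Given a compact linear operator $K$ on $H$, we call $T$ \emph{pseudo-contractive modulo $K$} if
\begin{equation}\label{garding}
\langle Tx-Ty,x-y\rangle\leq\|x-y\|^2+\|K(x-y)\|^2,\qquad x,y\in C.
\end{equation}
This is an inequality of G{\aa}rding type, in the spirit of Browder's semiaccretive mappings \cite{Br}. For $K=0$ it defines the pseudo-contractions. With a suitable $K$ it holds for every Lipschitz mapping in finite dimensions and for semilinear elliptic problems with several solutions, so $F(T)$ may be nonconvex and even disconnected.

The CQ method approximates the fixed point nearest to a given point $x_0$ by projecting $x_0$ onto simple sets that contain $F(T)$. It goes back to Haugazeau \cite{Ha}, was put in abstract form in \cite{BC,Co}, and was combined with Mann's iteration by Nakajo and Takahashi \cite{NT}. Later versions treat other iterations \cite{MX}, pseudo-contractions \cite{QCKZ,Zh} and nested sets \cite{BCW,TTK}. He and Shi derived many of these from one statement.

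\begin{theorem}[see {\cite[Theorem 3.1]{HS}}]\label{HS}
Suppose that $T:C\to C$ is $L$-Lipschitz, $I-T$ is demiclosed at zero, and $F(T)$ is nonempty, closed and convex. Take $x_0\in C$, numbers $L+1\leq\mu_n\leq\mu<\infty$ and functions $\theta_n:C\to[0,\infty)$, and set
\begin{equation}\label{CQ}
\left\{\begin{array}{l}
C_n=\{z\in C:\|x_n-Tx_n\|\leq\mu_n\|x_n-z\|+\theta_n(z)\},\\
Q_n=\{z\in C:\langle z-x_n,x_n-x_0\rangle\geq0\},\\
x_{n+1}=P_{C_n^*\cap Q_n}x_0,
\end{array}\right.
\end{equation}
with $C_n^*$ closed, convex and $F(T)\subset C_n^*\subset C_n$. If $\theta_n(x_{n+1})\to0$, then $x_n\to P_{F(T)}x_0$.
\end{theorem}

\begin{remark}
Convexity is essential to the scheme \eqref{CQ}. Take $C=\mathbb R$, $Tx=x-d(x,\{-1,2\})$, $x_0=0$, $\mu_n=4$ and $\theta_n=0$. No convex set lies between $F(T)=\{-1,2\}$ and $C_0=\{z:|z|\geq1/4\}$. If we admit the nonconvex set $C_0^*=(-\infty,-1/2]\cup[1/4,\infty)$, then $Q_1=[1/4,\infty)$ discards the nearest fixed point $-1$. The remedy is to keep a separate half-space $Q$ for each convex piece of $C_n^*$, and always to continue with the stored half-space nearest to $x_0$. We call this the \emph{branching CQ method}.
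\end{remark}

Our main result, Theorem \ref{main}, contains Theorem \ref{HS} and makes no convexity assumption on $F(T)$. Section 4 shows that the sets it asks for exist for every Lipschitz $T$ with $I-T$ demiclosed at zero. Section 5 builds them from two evaluations of $T$ per step when \eqref{garding} holds. Section 6 proves a matching lower bound for all deterministic methods and every compact $K\neq0$.

The CQ results cited above all have convex targets. The ``non-convex hybrid algorithm'' of \cite{GT} projects onto closed convex hulls. Methods for unions of convex sets \cite{AL,CZ,DT} seek some solution, locally or under further hypotheses, rather than the nearest one. The closest works we know are the cutting spheres method \cite{BBPR}, which projects globally onto weakly convex constraints in $\mathbb R^N$ by solving nonconvex quadratic programs, and the complete search method of Houska and Chachuat \cite{HC}, which minimizes sufficiently regular functionals on a Hilbert space to a prescribed tolerance. From global optimization we borrow best-first branch and bound \cite{HT}, disjunctions of half-spaces \cite{Ba}, and the idea of subdividing only the nonconvex variables \cite{KTT}.

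\section{Preliminaries and lemmas}

We write $\to$ and $\rightharpoonup$ for strong and weak convergence, and $\omega_w(z_n)$ for the set of weak limits of subsequences of $\{z_n\}$. For $S\subset H$, $d(u,S)$ is the distance from $u$ to $S$, with $d(u,\emptyset)=\infty$, and
$$
\Pi_Su=\{p\in S:\|p-u\|=d(u,S)\}.
$$
If $S$ is nonempty, closed and convex, this set consists of the single point $P_Su$. Given $x_0,y\in C$, put
$$
Q(y)=\{z\in C:\langle z-y,y-x_0\rangle\geq0\}.
$$
Every nonempty closed convex $S\subset C$ satisfies $S\subset Q(P_Sx_0)$, and
\begin{equation}\label{pyth}
\|z-x_0\|^2\geq\|y-x_0\|^2+\|z-y\|^2,\qquad z\in Q(y).
\end{equation}
Families of sets are indexed, so a set may occur more than once. A family is \emph{boundedly finite} if each bounded set meets only finitely many of its members. Note that $F(T)$ is weakly sequentially closed when $I-T$ is demiclosed at zero.

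The first lemma is the nonconvex form of a lemma in \cite{MX}.

\begin{lemma}\label{KK}
Suppose that $\{z_n\}$ is bounded, $\omega_w(z_n)\subset S$, and $\limsup_n\|z_n-u\|\leq d(u,S)$. Then every subsequence of $\{z_n\}$ has a further subsequence converging strongly to a point of $\Pi_Su$.
\end{lemma}

\begin{proof}
Extract $z_{n_j}\rightharpoonup p\in S$. Then
$$
d(u,S)\leq\|p-u\|\leq\liminf_j\|z_{n_j}-u\|\leq\limsup_j\|z_{n_j}-u\|\leq d(u,S).
$$
So $p\in\Pi_Su$ and $\|z_{n_j}-u\|\to\|p-u\|$. Together with weak convergence, this gives $z_{n_j}\to p$.
\end{proof}

The second is an easy version, relative to $C$, of a theorem of Stechkin \cite{St}.

\begin{lemma}\label{generic}
If $S\subset C$ is nonempty and weakly sequentially closed, then $\Pi_Su$ is a singleton for all $u$ in a dense $G_\delta$ subset of $C$.
\end{lemma}

\begin{proof}
Lemma \ref{KK}, applied to a minimizing sequence, gives $\Pi_Su\neq\emptyset$. If $u_j\to u$ and $p_j\in\Pi_Su_j$, then $\|p_j-u\|\to d(u,S)$. By Lemma \ref{KK} again, the points of $C$ having two nearest points at least $1/k$ apart form a closed set. Thus uniqueness holds on a $G_\delta$ set.

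For density, let $p\in\Pi_Su$, $u'=u+t(p-u)$ with $0<t<1$, and $p'\in\Pi_Su'$. Then
$$
d(u,S)\leq\|u-p'\|\leq\|u-u'\|+\|u'-p'\|\leq\|u-u'\|+\|u'-p\|=d(u,S),
$$
and equality throughout forces $p'=p$.
\end{proof}

The third replaces the separation theorem for convex sets. Its proof is modelled on that of the Banach--Dieudonn\'e theorem.

\begin{lemma}\label{sep}
Let $S$ be weakly sequentially closed and $0<r<d(x,S)$. Then $S$ is covered by a boundedly finite family of closed half-spaces, each at distance at least $r$ from $x$.
\end{lemma}

\begin{proof}
Let $B_k$ be the closed ball with centre $x$ and radius $2^kr$, and put $S_0=S$. Suppose that $S_k$ is weakly sequentially closed and misses $B_k$. By the Eberlein--\v Smulian theorem, $S_k\cap B_{k+1}$ is weakly compact. It is covered by the weakly open half-spaces $\{z:\langle z-x,e\rangle>2^kr\}$ with $\|e\|=1$. Choose a finite subcover and remove its union from $S_k$. What remains is a weakly sequentially closed set $S_{k+1}$ that misses $B_{k+1}$.

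The closures of all the chosen half-spaces cover $S$. Stage $k$ contributes finitely many of them, each at distance $2^kr$ from $x$.
\end{proof}

\section{Main result}

The branching CQ method stores a family $\cQ_n$ of nonempty closed convex subsets of $C$. Fix $x_0\in C$ and put $\cQ_0=\{C\}$. The process stops if $\cQ_n$ is empty. Otherwise step $n$ is
\begin{equation}\label{BCQ}
\left\{\begin{array}{l}
Q_n=\text{a member of $\cQ_n$ nearest to $x_0$},\qquad x_n=P_{Q_n}x_0,\\
C_n=\{z\in C:\|x_n-Tx_n\|\leq\mu_n\|x_n-z\|+\theta_n(z)\},\\
x_{n,i}=P_{C_{n,i}\cap Q_n}x_0\quad\text{for each $i$ with }C_{n,i}\cap Q_n\neq\emptyset,\\
\cQ_{n+1}=\text{$\cQ_n$ with the member $Q_n$ replaced by the sets $Q_{n,i}$}.
\end{array}\right.
\end{equation}
Here $\{C_{n,i}\}_i$ is any boundedly finite family of closed convex sets with
\begin{equation}\label{cuts}
F(T)\cap Q_n\subset\bigcup_iC_{n,i}\subset C_n,
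\end{equation}
and, whenever $x_{n,i}$ is defined, $Q_{n,i}$ is any closed convex set with
\begin{equation}\label{store}
C_{n,i}\cap Q_n\subset Q_{n,i}\subset Q(x_{n,i}).
\end{equation}
The choice $Q_{n,i}=Q(x_{n,i})$ is always allowed. For $n\geq1$, let $\pi(n)<n$ be the step that created the member $Q_n$.

\begin{theorem}\label{main}
Let $T:C\to H$ be a mapping with $I-T$ demiclosed at zero. Let $0\leq\mu_n\leq\mu<\infty$ and $\theta_n:C\to[0,\infty)$, and generate $\{x_n\}$ by \eqref{BCQ}--\eqref{store}. If the process does not stop, assume that $\theta_{\pi(n)}(x_n)\to0$.
\begin{itemize}
\item[(i)] If $F(T)\neq\emptyset$, the process does not stop, $\|x_n-x_0\|$ increases to $d(x_0,F(T))$, the sequence $\{x_n\}$ is relatively compact in norm, and
$$
d\big(x_n,\Pi_{F(T)}x_0\big)\to0.
$$
\item[(ii)] If there is exactly one fixed point nearest to $x_0$, then $\{x_n\}$ converges strongly to it. When $F(T)\neq\emptyset$, this is the case for all $x_0$ in a dense $G_\delta$ subset of $C$, and for all $x_0\in C$ if $F(T)$ is convex.
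\item[(iii)] $F(T)=\emptyset$ if and only if the process stops or $\|x_n\|\to\infty$.
\end{itemize}
\end{theorem}

\begin{proof}
We first check that a nearest member $Q_n$ exists. By \eqref{store} and \eqref{pyth}, $P_{Q_{n,i}}x_0=x_{n,i}\in C_{n,i}$. Since $\{C_{n,i}\}_i$ is boundedly finite, each step creates only finitely many members within any given distance of $x_0$. Hence $\cQ_n$ has only finitely many members within any given distance, and it has a nearest one if it is nonempty.

Next, \eqref{cuts} and \eqref{store} show that each fixed point in $Q_n$ belongs to some $Q_{n,i}$. By induction, $\cQ_n$ covers $F(T)$. So the process cannot stop if $F(T)\neq\emptyset$, and the choice of $Q_n$ gives
\begin{equation}\label{bound}
\|x_n-x_0\|\leq d(x_0,F(T)).
\end{equation}
Every member of $\cQ_{n+1}$ is at distance at least $\|x_n-x_0\|$ from $x_0$. For the old members this follows from the choice of $Q_n$, and for the new ones from $x_{n,i}\in Q_n$. Thus $\|x_n-x_0\|$ is nondecreasing.

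Now suppose that the process does not stop and that $\rho=\lim_n\|x_n-x_0\|$ is finite. Each step creates finitely many members within distance $\rho$ of $x_0$, and each member is selected at most once. So $\pi$ takes each value finitely often, that is, $\pi(n)\to\infty$.

For $n\geq1$ we have $x_n=x_{\pi(n),i}$ for some $i$, whence
$$
x_n\in C_{\pi(n)}\cap Q_{\pi(n)}\subset C_{\pi(n)}\cap Q(x_{\pi(n)}).
$$
By \eqref{pyth},
$$
\|x_n-x_{\pi(n)}\|^2\leq\|x_n-x_0\|^2-\|x_{\pi(n)}-x_0\|^2\to\rho^2-\rho^2=0,
$$
and therefore
$$
\|x_{\pi(n)}-Tx_{\pi(n)}\|\leq\mu\|x_n-x_{\pi(n)}\|+\theta_{\pi(n)}(x_n)\to0.
$$
If $x_{n_j}\rightharpoonup p$, then also $x_{\pi(n_j)}\rightharpoonup p$, and demiclosedness gives $p\in F(T)$. Thus $\emptyset\neq\omega_w(x_n)\subset F(T)$.

Together with \eqref{bound}, this proves (iii). Lemma \ref{KK} with $S=F(T)$ and $u=x_0$ gives (i). Part (ii) follows from (i) and Lemma \ref{generic}.
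\end{proof}

\section{Applications of the main result}

To recover Theorem \ref{HS}, use the single set $C_{n,1}=C_n^*$ and put $Q_{n,1}=Q(x_{n,1})$. Then $\cQ_n=\{Q(x_n)\}$ and $\pi(n)=n-1$. So \eqref{BCQ} becomes \eqref{CQ}, the two conditions on $\theta_n$ coincide, and Theorem \ref{main}(ii) applies. The other extreme choice, $Q_{n,1}=C_n^*\cap Q_n$, gives the nested method of \cite{TTK}, called the monotone C method in \cite{HS}.

The next theorem shows that condition \eqref{cuts} hides no convexity assumption.

\begin{theorem}\label{exist}
Let $T:C\to H$ be $L$-Lipschitz with $I-T$ demiclosed at zero, and let $L+1<\mu_n\leq\mu<\infty$ and $\theta_n=0$. Then at every step there is a boundedly finite family satisfying \eqref{cuts} whose members are intersections of $C$ with closed half-spaces, or $C$ itself. For every choice of such families, conclusions {\rm(i)--(iii)} of Theorem \ref{main} hold.
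\end{theorem}

\begin{proof}
If $x_n=Tx_n$, use the single set $C$. Otherwise put $r=\|x_n-Tx_n\|/\mu_n$, so that $C_n=\{z\in C:\|z-x_n\|\geq r\}$. Each $p\in F(T)$ satisfies $\|x_n-Tx_n\|\leq(L+1)\|x_n-p\|$. Hence $0<r<d(x_n,F(T))$, and Lemma \ref{sep} provides the half-spaces.
\end{proof}

\begin{remark}
With $Q_{n,i}=Q(x_{n,i})$, every projection in Theorem \ref{exist} is onto the intersection of $C$ with at most two half-spaces, as in \cite{NT}. The price of nonconvexity is that the stored family grows. Like Theorem \ref{HS}, Theorem \ref{exist} does not say how to compute the sets from values of $T$. We do this next, under \eqref{garding}.
\end{remark}

\section{Branching CQ algorithms for Mann's iteration process}

In this section $T:C\to C$ is $L$-Lipschitz and pseudo-contractive modulo a compact operator $K\neq0$. With $A=I-T$, inequality \eqref{garding} reads
\begin{equation}\label{Amon}
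\langle Ax-Ay,x-y\rangle\geq-\|K(x-y)\|^2.
\end{equation}
Replacing $K$ by $(K^*K)^{1/2}$, we assume from now on that $K$ is self-adjoint and positive. Let $s_1\geq s_2\geq\cdots$ be its nonzero eigenvalues, with orthonormal eigenvectors $e_1,e_2,\dots$. If $K$ has finite rank, the sequence $\{s_i\}$ is continued by zeros. Put
\begin{equation}\label{M}
\alpha=\frac1{2(L+1+2s_1^2)},\qquad M(t)=\prod_{i\geq1}\max\{1,ts_i\}\quad(t>0).
\end{equation}
The function $M$ is finite and nondecreasing, and $M(2t)\geq2M(t)$ when $ts_1\geq1$.

\begin{lemma}\label{demi}
$I-T$ is demiclosed at zero.
\end{lemma}

\begin{proof}
We use Minty's argument. Let $z_n\rightharpoonup z$ and $Az_n\to0$. Then $z\in C$ and $Kz_n\to Kz$, so \eqref{Amon} gives $\langle Ay,y-z\rangle\geq-\|K(y-z)\|^2$ for all $y\in C$. For $y=z-tAz\in C$ with $0<t<1$, this says
$$
\langle A(z-tAz),Az\rangle\leq t\|KAz\|^2.
$$
Letting $t\to0$ yields $Az=0$.
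\end{proof}

The half-space in the next lemma is of the type used for pseudo-contractions in \cite{QCKZ} and \cite[Lemma 5.1]{HS}. Here it need contain only those fixed points that are close to $x$ in the seminorm $\|K\cdot\|$.

\begin{lemma}\label{cut}
For $x\in C$ put $r=\|Ax\|$, $y=(1-\alpha)x+\alpha Tx$ and
$$
D_x=\{z\in H:\langle x-z,Ay\rangle\geq\alpha r^2/4\}.
$$
\begin{itemize}
\item[(i)] If $p\in F(T)$ and $8\|K(x-p)\|^2\leq\alpha r^2$, then $p\in D_x$.
\item[(ii)] If $z\in D_x$, then $r\leq(6/\alpha)\|x-z\|$.
\end{itemize}
\end{lemma}

\begin{proof}
We have $\|Ay-Ax\|\leq(L+1)\alpha r\leq r/2$. For $p\in F(T)$, \eqref{Amon} gives
\begin{align*}
\langle x-p,Ay\rangle&=\alpha\langle Ax,Ay\rangle+\langle y-p,Ay\rangle\\
&\geq\alpha\big(1-(L+1)\alpha\big)r^2-2\|K(x-p)\|^2-2\alpha^2s_1^2r^2\\
&=\alpha r^2/2-2\|K(x-p)\|^2,
\end{align*}
which proves (i). If $z\in D_x$, then $\alpha r^2/4\leq\|Ay\|\|x-z\|\leq(3r/2)\|x-z\|$, which proves (ii).
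\end{proof}

We now divide a ball into cells that are small in this seminorm. Fix $R>0$ and put
$$
B=\{z\in C:\|z-x_0\|\leq R\},\qquad\rho_j=2^{-j}s_1R\quad(j\geq0).
$$
The only \emph{cell of level $0$} is $B$. For $j\geq1$ let
$$
m_j=\#\{i:s_iR>\rho_j\}\geq1,\qquad h_j=2^{-\lceil\log_2\sqrt{m_j}\,\rceil}\rho_j,
$$
and define $\xi_j:H\to\mathbb R^{m_j}$ by $\xi_j(z)=(s_i\langle z-x_0,e_i\rangle)_{i\leq m_j}$. The \emph{cells of level $j$} are the nonempty sets $B\cap\xi_j^{-1}(\Gamma)$, where $\Gamma$ is a closed cube of side $h_j$ with vertices in $h_j\mathbb Z^{m_j}$. Cells are labelled by their level and their cube.

Since $m_{j+1}\geq m_j$ and $h_j/h_{j+1}$ is an integer, each cube of level $j+1$ projects into exactly one cube of level $j$. This defines the \emph{parent} of a cell, the parent of every cell of level $1$ being $B$. Each cell is closed and convex, and is the union of its children.

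\begin{lemma}\label{cells}
Any two points $z,z'$ of a cell of level $j$ satisfy $\|K(z-z')\|^2\leq5\rho_j^2$. There are at most $M(17R/\rho_j)$ cells of level $j$.
\end{lemma}

\begin{proof}
Both claims are clear for $j=0$. Let $j\geq1$ and $m=m_j$, so that $\rho_j/2\leq\sqrt m\,h_j\leq\rho_j$. Then
$$
\|K(z-z')\|^2\leq mh_j^2+s_{m+1}^2(2R)^2\leq5\rho_j^2.
$$
The set $\xi_j(B)$ lies in the ellipsoid $E\subset\mathbb R^m$ with semi-axes $s_1R,\dots,s_mR$. These all exceed $\rho_j$, so every grid cube meeting $E$ lies in $2E$. The unit ball of $\mathbb R^m$ has volume at most $(2\pi e/m)^{m/2}$. Hence the number of these cubes is at most
$$
\Big(\frac{2\pi e}m\Big)^{m/2}\prod_{i\leq m}\frac{2s_iR}{h_j}
\leq\prod_{i\leq m}\frac{4\sqrt{2\pi e}\,s_iR}{\rho_j}\leq M(17R/\rho_j).\qedhere
$$
\end{proof}

The algorithm stores a finite list of pairs $(S,w)$, where $S$ is a cell and $w\in S$. It starts from the single pair $(B,x_0)$ and stops if the list becomes empty. Step $n$ is
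\begin{equation}\label{alg}
\left\{\begin{array}{l}
\text{remove a pair $(S_n,x_n)$ with $\|x_n-x_0\|$ least};\\
j_n=\text{the level of }S_n,\qquad r_n=\|x_n-Tx_n\|;\\
\text{(a) if }\alpha r_n^2\geq40\rho_{j_n}^2,\text{ insert }\big(S_n,P_{S_n\cap D_{x_n}\cap Q(x_n)}x_0\big);\\
\text{(b) otherwise insert }\big(S,P_{S\cap Q(x_n)}x_0\big)\text{ for each child $S$ of $S_n$}.
\end{array}\right.
\end{equation}
An insertion is omitted when the set to be projected on is empty. Each step evaluates $T$ at most twice.

\begin{theorem}\label{upper}
Let $T:C\to C$ be $L$-Lipschitz and pseudo-contractive modulo $K$, and generate $\{x_n\}$ by \eqref{alg}.
\begin{itemize}
\item[(i)] If $F(T)\cap B\neq\emptyset$, the algorithm does not stop and $d(x_n,\Pi_{F(T)}x_0)\to0$. In particular, $\{x_n\}$ converges strongly to the nearest fixed point whenever that point is unique. If $F(T)\cap B=\emptyset$, the algorithm stops.
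\item[(ii)] Let $0<\eps\leq R$. If steps $0,\dots,n-1$ are performed and $r_k>\eps$ for all $k<n$, then
$$
n\leq74\Big(\frac R{\alpha\eps}\Big)^2M\Big(\frac{216R}{\sqrt\alpha\,\eps}\Big).
$$
\end{itemize}
\end{theorem}

\begin{proof}
After initialization, a cell enters the list only when its parent is subdivided in (b), or when it replaces itself in (a). By induction on the level, each cell occurs in at most one pair at any time and is subdivided at most once.

(i) We apply Theorem \ref{main} to $T|_B:B\to H$, letting a pair $(S,w)$ stand for the set $S\cap Q(w)$. Demiclosedness holds by Lemma \ref{demi}. Put $\mu_n=6/\alpha$.

In case (a), use the single set $C_{n,1}=S_n\cap D_{x_n}$ and $\theta_n=0$. By Lemma \ref{cells}, every $p\in S_n$ satisfies $8\|K(x_n-p)\|^2\leq40\rho_{j_n}^2\leq\alpha r_n^2$. So \eqref{cuts} follows from Lemma \ref{cut}.

In case (b), let the $C_{n,i}$ be the children of $S_n$ and let $\theta_n$ be the constant $r_n$. Then $C_n=B$ and \eqref{cuts} holds. In both cases the inserted pairs satisfy \eqref{store}.

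Each level has finitely many cells, so $j_n\to\infty$ along the steps of type (b), if there are infinitely many. At those steps $\theta_n<\sqrt{40/\alpha}\,\rho_{j_n}$. Thus, in an infinite run, the constants $\theta_n$ tend to $0$. So do the $\theta_{\pi(n)}$, since each step inserts finitely many pairs. Theorem \ref{main} now gives (i), because $B$ is bounded and $\Pi_{F(T)\cap B}x_0=\Pi_{F(T)}x_0$ when $F(T)\cap B\neq\emptyset$.

(ii) Let $J\geq0$ be least with $40\rho_J^2\leq\alpha\eps^2$. No cell of level $J$ is subdivided in steps $0,\dots,n-1$, so these steps visit only cells of level at most $J$.

If $k<k'<n$ are successive visits to one cell, then step $k$ is of type (a) and $x_{k'}\in D_{x_k}\cap Q(x_k)$. By \eqref{pyth} and Lemma \ref{cut}(ii),
$$
\|x_{k'}-x_0\|^2\geq\|x_k-x_0\|^2+(\alpha\eps/6)^2.
$$
So each cell is visited at most $1+36R^2/(\alpha\eps)^2\leq37R^2/(\alpha\eps)^2$ times.

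If $J=0$, only one cell is visited. If $J\geq1$, then $160\rho_J^2>\alpha\eps^2$. By Lemma \ref{cells} and $17\sqrt{160}<216$, the number of visited cells is then at most
$$
\sum_{j=0}^JM(17\cdot2^j/s_1)\leq2M(17R/\rho_J)\leq2M\Big(\frac{216R}{\sqrt\alpha\,\eps}\Big).\qedhere
$$
\end{proof}

A bound on the distance to $F(T)$ need not be known in advance.

\begin{corollary}
Run \eqref{alg} with some $R=R_0>0$, and restart it with $R$ doubled whenever it stops. If $F(T)\neq\emptyset$, there are finitely many restarts, and the concatenated sequence satisfies $d(x_n,\Pi_{F(T)}x_0)\to0$. With $R_*=\max\{R_0,2d(x_0,F(T))\}$ and $0<\eps\leq R_0$, the first residual at most $\eps$ is preceded by at most
$$
99\Big(\frac{R_*}{\alpha\eps}\Big)^2M\Big(\frac{216R_*}{\sqrt\alpha\,\eps}\Big)
$$
steps.
\end{corollary}

\begin{proof}
The distance $d(x_0,F(T))$ is attained, by Lemmas \ref{KK} and \ref{demi}. So the last run is the first one with $R\geq d(x_0,F(T))$, and it has $R\leq R_*$. Add the bounds of Theorem \ref{upper}(ii) over the runs, using $74\sum_{k\geq0}4^{-k}<99$.
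\end{proof}

\begin{remark}
Consider $-\Delta u=f(u)$ with zero boundary values on a bounded domain $\Omega$, where $f:\mathbb R\to\mathbb R$ is $\lambda$-Lipschitz. Let $\lambda_1\leq\lambda_2\leq\cdots$ be the Dirichlet eigenvalues and suppose $\lambda>\lambda_1$. On $H=H_0^1(\Omega)$ with inner product $\int\nabla u\cdot\nabla v$, define the Lipschitz mapping $T$ by $\langle Tu,v\rangle=\int f(u)v$. Its fixed points are the weak solutions. With eigenfunctions $e_i$ orthonormal in $H$,
$$
\langle Tu-Tv,u-v\rangle\leq\lambda\int(u-v)^2=\sum_i\frac\lambda{\lambda_i}\langle u-v,e_i\rangle^2.
$$
So \eqref{garding} holds with $s_i^2=\max\{0,\lambda/\lambda_i-1\}$, and the rank of $K$ is the number of eigenvalues below $\lambda$. If solutions exist, the algorithm approaches in $H_0^1(\Omega)$ those nearest to $x_0$, wherever $x_0$ lies.
\end{remark}

\section{Relations to other algorithms}

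We now compare \eqref{alg} with arbitrary algorithms. A \emph{deterministic method} chooses a point $z_1\in H$ and then chooses each $z_{k+1}$ as a function of $Tz_1,\dots,Tz_k$. It may know $x_0$, $K$, $L$, $R$ and $\eps$, and its memory and computation are unrestricted.

Our lower bound uses the resisting oracle technique of Nemirovski and Yudin \cite{NY}. It forces the method to solve many linear systems; see \cite{DEM} for lower bounds for a single system. The next lemma limits how much work these systems can share.

\begin{lemma}\label{trace}
Let $U$ be a linear isometry of a Hilbert space $W$ into itself, and let $b_1,\dots,b_N$ be orthonormal vectors orthogonal to its range. Let $V$ be a finite-dimensional subspace such that $U(V^\perp)\subset V^\perp$ and $J=P_VU|_V$ is nilpotent. Then, for $0<q<1$,
$$
\|(I-qU)^{-1}b_i\|^2=\frac1{1-q^2},\qquad\sum_{i=1}^N\|P_V(I-qU)^{-1}b_i\|^2\leq\dim V.
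$$
\end{lemma}

\begin{proof}
The vectors $U^kb_i$, $k\geq0$, are orthonormal, which gives the equality.

Put $G=(I-qJ)^{-1}$ on $V$. Since $P_VU=JP_V$, we have $P_V(I-qU)^{-1}=GP_V$. For $v\in V$, Bessel's inequality and $J^*v=P_VU^*v$ give
$$
\sum_i\langle P_Vb_i,v\rangle^2\leq\|v\|^2-\|U^*v\|^2\leq\langle(I-q^2JJ^*)v,v\rangle.
$$
Using $qGJ=G-I$, we obtain
$$
\sum_i\|GP_Vb_i\|^2\leq\tr\big(G(I-q^2JJ^*)G^*\big)=\tr(G+G^*-I).
$$
As $J$ is nilpotent, $\tr G=\dim V$, so the last trace equals $\dim V$.
\end{proof}

\begin{theorem}\label{lower}
Let $H$ be infinite-dimensional, $K\neq0$ compact, $L>1$, $R>0$ and $x_0\in H$. Put
$$
\beta=\min\Big\{1,\frac{\sqrt{(L^2-1)/2}}{s_1}\Big\},\qquad a=8\sqrt{1+(\beta s_1)^{-2}}.
$$
Suppose that $0<\eps<R/a$ and
\begin{equation}\label{nsmall}
n\leq\frac34\Big(\frac R{a\eps}\Big)^2M\Big(\frac{\beta R}{2a\eps}\Big).
\end{equation}
Then for every deterministic method there is an $L$-Lipschitz mapping $T:H\to H$, pseudo-contractive modulo $K$, which has exactly one fixed point $p$ and satisfies $\|p-x_0\|\leq R$ and $\|z_k-Tz_k\|>\eps$ for $k=1,\dots,n$.
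\end{theorem}

\begin{proof}
By translation we may take $x_0=0$. Put $\gamma=8\eps/R$, $\delta=a\eps/(2\beta)$ and $q=\sqrt{1-(a\eps/R)^2}$. Then
\begin{equation}\label{param}
q^2+\gamma^2\big(1+(\beta s_1)^{-2}\big)=1,\qquad\frac{\beta\delta}{\sqrt{1-q^2}}=\frac R2.
\end{equation}

(1) \emph{Candidates.} Let $m=\max\{1,\#\{i:s_iR>4\delta\}\}$, $X=\spn\{e_1,\dots,e_m\}$ and $W=X^\perp$. Both subspaces are invariant under $K$, and $K$ is injective on $X$. In $\{u\in X:\|u\|\leq R/2\}$ choose a maximal set $u_1,\dots,u_N$ with $\|K(u_i-u_j)\|\geq2\delta$ for $i\neq j$. The balls of radius $2\delta$ about the points $Ku_i$ cover an ellipsoid with semi-axes $s_1R/2,\dots,s_mR/2$. Comparing volumes, and using $N\geq1$, we get $N\geq M(R/(4\delta))$. Hence \eqref{nsmall} gives
\begin{equation}\label{nN}
(1-q^2)n\leq3N/4.
\end{equation}
Choose orthonormal $b_1,\dots,b_N\in W$ and define
$$
b(u)=\beta\sum_{i=1}^N\max\{0,\delta-\|K(u-u_i)\|\}\,b_i,\qquad u\in X.
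$$
At most one term is nonzero, and
\begin{equation}\label{blip}
\|b(u)-b(u')\|\leq\beta\|K(u-u')\|.
\end{equation}
This is clear unless $b(u)$ and $b(u')$ have nonzero terms with different indices $i,j$. In that case it follows from $2\delta-\|K(u-u_i)\|-\|K(u'-u_j)\|\leq\|K(u-u')\|$.

(2) \emph{Answers.} Write the $k$th query as $z_k=u^k+w^k\in X\oplus W$. Put $V_k=\spn\{w^1,\dots,w^k\}$ and $V_0=\{0\}$. We define a linear isometry $U:V_k\to W$ inductively. If $V_k\neq V_{k-1}$, take a unit vector $v_k\in V_k\ominus V_{k-1}$, and let $Uv_k$ be a unit vector of $W$ orthogonal to $V_k$, to $UV_{k-1}$ and to all the $b_i$. Answer the query with
\begin{equation}\label{answer}
u^k-2\eps e_1+b(u^k)+qUw^k.
\end{equation}
After $n$ queries put $V=V_n$. Extend $U$ to $W$ by mapping $W\ominus V$ isometrically onto $W\ominus(V+UV+\spn\{b_i\})$. This is possible because both subspaces have finite codimension in the infinite-dimensional space $W$. Since $Uv_k\perp V_k$, the operator $P_VU|_V$ is strictly triangular in the basis formed by the $v_k$. So Lemma \ref{trace} applies.

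Put $w_i=\beta\delta(I-qU)^{-1}b_i$. By Lemma \ref{trace}, \eqref{param} and \eqref{nN}, we have $\|w_i\|=R/2$ and
$$
\sum_{i=1}^N\|P_Vw_i\|^2\leq\beta^2\delta^2n=\frac{R^2}4(1-q^2)n\leq\frac{3R^2}{16}N.
$$
Hence $d(w_l,V)\geq R/4$ for some index $l$.

(3) \emph{The mapping.} For $u\in X$ and $w\in W$ put
$$
g(w)=\min\{2\eps,\gamma\|w-w_l\|\},\qquad T(u+w)=u-g(w)e_1+b(u)+qUw.
$$
Since $g=2\eps$ on $V$, the answers \eqref{answer} are the values $Tz_k$. So the method, run on $T$, does query $z_1,\dots,z_n$. The $X$-component of $z_k-Tz_k$ is $2\eps e_1$, so each residual exceeds $\eps$.

A point $u+w$ is fixed exactly when $w=w_l$ and $b(u)=(I-qU)w_l=\beta\delta b_l$. The last equation means $u=u_l$. Thus $p=u_l+w_l$ is the only fixed point, and $\|p\|\leq R$.

Finally, let $\Delta$ denote differences between two points $z=u+w$ and $z'=u'+w'$. We have $|\Delta g|\leq\gamma\|\Delta w\|$ and $|\langle\Delta u,e_1\rangle|\leq\|K\Delta u\|/s_1$, so
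$$
2|\Delta g|\,|\langle\Delta u,e_1\rangle|\leq\beta^2\|K\Delta u\|^2+(\beta s_1)^{-2}|\Delta g|^2.
$$
By orthogonality, \eqref{blip} and \eqref{param},
\begin{align*}
\|\Delta T\|^2&=\|\Delta u-(\Delta g)e_1\|^2+\|\Delta b\|^2+q^2\|\Delta w\|^2\\
&\leq\|\Delta u\|^2+2\beta^2\|K\Delta u\|^2+\big[q^2+\gamma^2(1+(\beta s_1)^{-2})\big]\|\Delta w\|^2\\
&\leq\|\Delta z\|^2+2\beta^2\|K\Delta z\|^2.
\end{align*}
Since $1+2\beta^2s_1^2\leq L^2$, the mapping $T$ is $L$-Lipschitz. Since $\beta\leq1$ and $2\langle\Delta T,\Delta z\rangle\leq\|\Delta T\|^2+\|\Delta z\|^2$, it satisfies \eqref{garding}.
\end{proof}

\begin{corollary}\label{tight}
Let $H$ be infinite-dimensional, $K\neq0$ compact and $L>1$. Consider the $L$-Lipschitz mappings of $H$ that are pseudo-contractive modulo $K$ and have a fixed point within distance $R$ of $x_0$. Let $\mathcal N(\eps)$ be the least $n$ for which some deterministic method guarantees $\min_{k\leq n}\|z_k-Tz_k\|\leq\eps$ on this class, and put $\Phi(t)=t^2M(t)$. Then, for $0<\eps<R/a$,
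$$
\Phi\Big(\frac\beta{2a}\cdot\frac R\eps\Big)\leq\mathcal N(\eps)\leq\Phi\Big(\frac{216}\alpha\cdot\frac R\eps\Big),
$$
and algorithm \eqref{alg} achieves the upper bound. The constants $\alpha,\beta,a$ depend only on $L$ and $\|K\|$. If $K$ has finite rank $m$, then $\mathcal N(\eps)=\Theta\big((R/\eps)^{m+2}\big)$ as $\eps/R\to0$, for fixed $K$ and $L$.
\end{corollary}

\begin{proof}
The lower bound is at most the right side of \eqref{nsmall}, so it follows from Theorem \ref{lower}. If $n$ is the first index with $r_n\leq\eps$ in \eqref{alg}, then $x_n$ is among the first $2n+1$ queries. So Theorem \ref{upper}(ii) gives the upper bound. For rank $m$ and large $t$, we have $\Phi(t)=s_1\cdots s_m\,t^{m+2}$.
\end{proof}

\begin{remark}
The condition $L>1$ is needed: for nonexpansive mappings, Halpern's iteration reaches residual $\eps$ with $O(R/\eps)$ evaluations \cite{Li}. For every $L>1$, an operator $K$ of rank one already raises the optimal order to $(R/\eps)^3$. Corollary \ref{tight} counts evaluations of $T$ only, and makes no claim about randomized methods.
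\end{remark}

It remains to show that the exceptional initial points in Theorem \ref{main}(ii) cannot be avoided by using another method.

\begin{theorem}
Let $H=C=\mathbb R$ and $x_0=0$. Suppose that a deterministic method outputs, for each $k\geq1$, a point $x_k$ determined by its first $k$ evaluations. Then there is a $2$-Lipschitz mapping $T$, pseudo-contractive modulo $K=I$ and with $\pm1\in F(T)$, for which $\{x_k\}$ does not converge to a point of $\Pi_{F(T)}0$.
\end{theorem}

\begin{proof}
Every $T=I-A$ with $A:\mathbb R\to[0,\infty)$ $1$-Lipschitz and $A(\pm1)=0$ is in the stated class. Suppose that the method succeeds on all these mappings. We answer its queries while maintaining a \emph{table}: a function $f$ on a finite set $S\supset\{-1,1\}$ with $f(\pm1)=0$, $f>0$ elsewhere, and $|f(s)-f(t)|<|s-t|$ for $s\neq t$. A query $s\in S$ receives the answer $s-f(s)$.

We claim that from any stage the answers can be continued until a later output exceeds $1/4$. Put $\varphi(s)=\eta\,d(s,\{-1\}\cup[1/2,1])$. Choose $\eta\in(0,1)$ so small, and a nondegenerate compact interval $\Lambda\subset(1/2,1)$ so close to $1$, that
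\begin{equation}\label{inv}
\varphi(s)\leq f(s)<d(s,\Lambda),\qquad s\in S.
\end{equation}
At a new query $z\notin S$, shrink $\Lambda$ to a nondegenerate compact interval not containing $z$. Then add $z$ to $S$, with a value $f(z)$ strictly between
$$
\max\Big\{\varphi(z),\max_{s}\big(f(s)-|z-s|\big)\Big\}
\quad\text{and}\quad
\min\Big\{d(z,\Lambda),\min_{s}\big(f(s)+|z-s|\big)\Big\},
$$
where $s$ runs over the old set $S$. Each term on the left is smaller than each term on the right, by \eqref{inv}, the table inequalities and $\eta<1$. We again have a table satisfying \eqref{inv}.

Suppose that this continues for ever and no further output exceeds $1/4$. Let $c$ belong to all the intervals $\Lambda$, and put
$$
A(x)=\min\Big\{|x-c|,\ \inf_s\big(f(s)+|x-s|\big)\Big\},
$$
where $s$ runs over all points ever entered in the table. This function is $1$-Lipschitz, extends $f$, satisfies $A\geq\varphi$, and vanishes at $c<1$. So its zero nearest to $0$ lies in $[1/2,1)$, and the method fails on $I-A$. This contradiction proves the claim.

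By symmetry we can also force a later output below $-1/4$. Alternate the two constructions indefinitely. The union of the tables extends to the $1$-Lipschitz function $A(x)=\inf_s(f(s)+|x-s|)$. The outputs for $I-A$ do not converge, a contradiction.
\end{proof}

\end{document}
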